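# Smaller exact linear programs for the piecewise-linear approximation in general discrete-choice network revenue management

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise-linear approximation is a standard upper bound for choice network revenue management (RM). For $n$ products, $\tau$ periods and $m$ resources with capacities $r_i^1$, Kunnumkal and Talluri reduced it to a linear program of size $O(\tau 2^n\sum_i r_i^1)$. We show that the number of offer sets need not multiply the capacities. For every discrete-choice model we give an exact linear program of size $2^{O(\sqrt n)}\,\tau\,(m2^n+2^{n/2}\sum_i r_i^1)$. If the probabilities of consuming each resource are fractions with denominators at most $2^b$, we give an exact sparse linear program of size $O(bn\,\tau\,(m2^n+\sum_i r_i^1))$. When the choice probabilities do not change over time, we also approximate the bound within a factor $1+\epsilon$ by a linear program whose size depends on neither the horizon nor the capacities. For fixed $n$ and rational data, this is a fully polynomial approximation scheme even when the horizon and capacities are written in binary.

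## 1 Introduction and literature review

A firm that sells bundles of perishable resources, such as itineraries or hotel stays, must decide in each period which products to show. Customers choose among the products shown, so the decision affects both current revenue and the stock left for later. Talluri and van Ryzin [17] studied this problem for one resource. On a network the dynamic program is too large to solve, and one works with approximations.

Gallego, Iyengar, Phillips and Dubey [5] and Liu and van Ryzin [14] introduced a deterministic linear program that bounds the optimal revenue from above. Zhang and Adelman [21] tightened it with affine value functions. Meissner and Strauss [15] tightened it further with sums of single-resource functions. Their bound, the piecewise-linear approximation $PL$, is our subject. Richer, non-separable approximations have been studied by Laumer and Barz [13] and Adelman, Barz and Olivares-Nadal [1].

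Under independent demands, $PL$ has a formulation of polynomial size [9, 18]. Under customer choice, even the affine approximation has an NP-hard separation problem for the multinomial logit (MNL) model [10]. For general choice models, Kunnumkal and Talluri [8] proved that $PL$ is equivalent to a linear program with $O(\tau2^n\sum_i r_i^1)$ constraints, in place of $O(\tau 2^n\prod_i r_i^1)$; see also [11]. Vossen and Zhang [18] obtained a reduction as well. To our knowledge no smaller exact formulation for general choice models has been published.

These reductions still pair every offer set with every capacity level of every resource. Our main result, Proposition 1, shows that this is unnecessary. Write $N=2^n$ for the number of offer sets. For a resource of capacity $C$, let $\nu=\min\{N,C\}$. The number of variables and constraints per resource and period, up to constant factors, is as follows.

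| Formulation | Choice probabilities | Size |
|---|---|---|
| Kunnumkal and Talluri [8] | arbitrary | $NC$ |
| Proposition 1(a) | arbitrary | $(N+C\sqrt N)\,2^{O(\sqrt{\log \nu})}$ |
| Proposition 1(b) | consumption probabilities with denominators at most $2^b$ | $b\,(N+C)\log(2\nu)$ |

Both new formulations are exact. Part (a) has the same hypotheses as [8] and saves a factor $\min\{C,\sqrt N\}^{1-o(1)}$. Part (b) turns the product into a sum. For MNL with integer weights at most $W$, one can take $b=\lceil\log((n+1)W)\rceil$. Proposition 2 shows that, for period-dependent probabilities and $b=2n$, the description in part (b) is as short as possible up to a factor $m$ and logarithmic factors.

All three programs grow linearly in $\tau$ and the capacities, which makes them pseudopolynomial for fixed $n$. Meissner and Strauss [15] shrink $PL$ by aggregating inventory, and Vossen and Zhang [19] aggregate time in the affine program. Proposition 3 gives a guarantee for aggregation of this kind. For time-invariant probabilities, about $\epsilon^{-2}$ periods and capacity levels suffice for relative error $O(\epsilon)$.

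The proofs use tools from the theory of extended formulations. Part (a) rests on Yannakakis's link between formulations and nonnegative factorizations [20]. Its device of overlaying distant blocks and absorbing the cross terms comes from work on polygons by Shitov [16] and by Kwan, Sauermann and Zhao [12]. In particular, Lemma 5 adapts a rescaling argument of [12]. Lemma 4 uses digit sums, in the manner of Toom–Cook multiplication. Part (b) uses Batcher's merging networks [3], with the relaxed comparators that Goemans [6] used for the permutahedron. Its thinning of merged lists resembles fractional cascading [4]. Proposition 3 uses a theorem of Alaei [2].

Our results concern asymptotic size. The constants are large, the formulation in part (a) is dense, and we report no computational experiments. Exponential dependence on $n$ cannot be avoided when the probabilities come from an oracle, since for $\tau=1$ the bound is the largest revenue among $2^n$ essentially unrelated offer sets.

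In §2 we set up the model, and in §3 we isolate the constraints responsible for the product $NC$. In §4 we prove the main result and the lower bound. In §5 we remove the dependence on the horizon and the capacities.

## 2 Model and notation

There are $m$ resources, indexed by $i$, with integer capacities $r_i^1\ge1$. There are $n$ products, indexed by $j$, with fares $f_j\ge0$. The nonempty set $\mathcal J_i$ consists of the products that use one unit of resource $i$. Periods are $t=1,\dots,\tau$. Logarithms are to base 2, and $x^+=\max\{x,0\}$.

### 2.1 Demand model

If the set $S$ is offered in a period, product $j$ is sold with probability $P_j(S)\ge 0$. We assume only that $\sum_jP_j(S)\le1$ and that $P_j(S)=0$ for $j\notin S$. The expected revenue and the probability of consuming resource $i$ are

$$R(S)=\sum_jf_jP_j(S),\qquad \varrho_i(S)=\sum_{j\in\mathcal J_i}P_j(S)\in[0,1].$$

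Let $\mathcal I_S$ be the set of resources used by some product in $S$. A pair $(\boldsymbol r,S)$ is *admissible* if $r_i\in\{0,\dots,r_i^1\}$ for all $i$ and $r_i\ge1$ for all $i\in\mathcal I_S$.

### 2.2 Piecewise-linear approximation

The value of the state $\boldsymbol r$ in period $t$ is approximated by $\sum_iv_{i,t}(r_i)$. Put

$$a_{i,t}(r)=v_{i,t}(r)-v_{i,t+1}(r),\qquad \psi_{i,t}(r)=v_{i,t}(r)-v_{i,t}(r-1).$$

The linear program $PL$ minimizes $\sum_iv_{i,1}(r_i^1)$ subject to $v_{i,\tau+1}=0$ and

$$\sum_ia_{i,t}(r_i)+\sum_{i\in\mathcal I_S}\varrho_i(S)\,\psi_{i,t+1}(r_i)\ \ge\ R(S)\qquad\text{for all }t\text{ and admissible }(\boldsymbol r,S).\tag{1}$$

Its value $V^{PL}$ is an upper bound on the optimal expected revenue [15].

Call $v$ *monotone* if each $v_{i,t}(\cdot)$ is nonnegative, nondecreasing and concave, and if $v_{i,t}(r)$ and $\psi_{i,t}(r)$ are nonincreasing in $t$. These are $O(\tau\sum_ir_i^1)$ linear conditions. They imply that $a_{i,t}(r)$ is nonnegative and nondecreasing in $r$.

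**Lemma 1** (Kunnumkal and Talluri [8, Lemma 1]). *$PL$ has a monotone optimal solution.*

We write $\mathcal P$ for the polyhedron of monotone feasible solutions of $PL$.

### 2.3 Formulations and their size

A *formulation* of a set is a linear system, possibly with extra variables, whose solutions project onto that set. Its *size* is the number of variables plus the number of constraints, including sign constraints. In particular, passing to the dual does not reduce the order of the size.

The nonnegative rank $\operatorname{rk}_+M$ is the least inner dimension of a factorization $M=FW$ with $F,W\ge0$. It is subadditive, and it is at most the number of distinct rows of $M$. It does not increase when rows or columns are deleted, repeated, or multiplied by nonnegative numbers.

## 3 Piecewise-linear approximation and the single-resource cone

For a finite set $X\subset[0,1]$ and an integer $C\ge1$, let $\mathcal K(X,C)$ be the cone of all $(\lambda,a,\psi)\in\mathbb R^X\times\mathbb R^C\times\mathbb R^C$ with

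$$\psi_1\ge\dots\ge\psi_C,\qquad \lambda(x)\le a_r+x\psi_r\quad\text{for all }x\in X,\ 1\le r\le C.\tag{2}$$

Let $X_i=\{\varrho_i(S):i\in\mathcal I_S\}$, so that $|X_i|\le2^n$. The next lemma is essentially the reduction of [8], in the form we need.

**Lemma 2.** *A monotone $v$ satisfies (1) if and only if there are vectors $\lambda_{i,t}$ such that $(\lambda_{i,t},a_{i,t},\psi_{i,t+1})\in\mathcal K(X_i,r_i^1)$ for all $i,t$, and*

$$\sum_{i\in\mathcal I_S}\lambda_{i,t}(\varrho_i(S))+\sum_{i\notin\mathcal I_S}a_{i,t}(0)\ \ge\ R(S)\qquad\text{for all }t,S.\tag{3}$$

*Here the cone involves the capacity levels $1,\dots,r_i^1$.*

*Proof.* For fixed $S$, the admissible states form a product set, so the left side of (1) can be minimized one resource at a time. A resource outside $\mathcal I_S$ contributes $\min_{r\ge0}a_{i,t}(r)=a_{i,t}(0)$. A resource in $\mathcal I_S$ contributes $g_{i,t}(\varrho_i(S))$, where

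$$g_{i,t}(x)=\min_{1\le r\le r_i^1}\big[a_{i,t}(r)+x\psi_{i,t+1}(r)\big].\tag{4}$$

For monotone $v$, membership in the cone says exactly that $\lambda_{i,t}\le g_{i,t}$ on $X_i$. □

There are only $\tau2^n$ constraints (3), each with $O(m)$ nonzero coefficients. The product of offer sets and capacity levels therefore comes entirely from (2).

## 4 Solving the piecewise-linear approximation by a smaller linear program

Our main result is the following.

**Proposition 1.** *Let $\nu_i=\min\{2^n,r_i^1\}$. There is an absolute constant $c$ such that the following hold.*

*(a) For every discrete-choice model, $\mathcal P$ has a formulation of size*

$$O\Big(\tau\sum_i\big(2^n+2^{n/2}r_i^1\big)\,2^{c\sqrt{\log\nu_i}}\Big).$$

*(b) Suppose that each $\varrho_i(S)$ is a fraction with denominator at most $2^b$, where $b\ge1$ and the denominators may differ. Then $\mathcal P$ has a formulation of size*

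$$O\Big(b\,\tau\sum_i\big(2^n+r_i^1\big)\log(2\nu_i)\Big).$$

*The total bit length of the nonzero entries of its constraint matrix satisfies the same bound.*

*Minimizing $\sum_iv_{i,1}(r_i^1)$ over either formulation gives $V^{PL}$ and an optimal solution of $PL$.*

By Lemmas 1 and 2, it suffices to treat one cone $\mathcal K(X,C)$. With $N=|X|$ and $\nu=\min\{N,C\}$, we construct formulations of sizes

$$O\big((N+C\sqrt N)\,2^{c\sqrt{\log\nu}}\big)\qquad\text{and}\qquad O\big(b\,(N+C)\log(2\nu)\big),\tag{5}$$

respectively. If $\nu=1$, then (2) already meets both bounds.

We may also *split* the cone. This means partitioning $X$ into groups, partitioning $\{1,\dots,C\}$ into consecutive groups, and imposing the cone of every pair of groups together with $\psi_1\ge\dots\ge\psi_C$. The result describes the same set.

### 4.1 An intuitive explanation for the reduction

This subsection is motivation only. System (2) says that $N$ points lie below $C$ lines with sorted slopes. When the points lie on a concave curve, the point–line pairs that matter follow a monotone staircase through an $N\times C$ grid. The staircase depends on the variables, but it crosses each antidiagonal at most once. Cells on an antidiagonal should therefore be able to share constraints.

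In part (a) we carry out this sharing directly. It creates interference between distant points, which we absorb in the slack between them. In part (b) we view the staircase as the pattern in which two sorted lists of slopes interleave, and we let a merging network follow it. The uneven spacing of $X$ then appears as integer weights, which we process one binary digit at a time.

### 4.2 Proof of Proposition 1(a)

Define a matrix with rows $(x,r)$ and columns $(y,r')$, both ranging over $X\times\{1,\dots,C\}$, by

$$M=(x-y)^+\,\mathbb 1_{[r\le r']}+(y-x)^+\,\mathbb 1_{[r>r']}.$$

**Lemma 3.** *$\mathcal K(X,C)$ has a formulation of size $O(N+C+\operatorname{rk}_+M)$.*

*Proof.* Let $M=FW$ be a nonnegative factorization of least inner dimension. Consider the system consisting of $\psi_1\ge\dots\ge\psi_C$ and

$$a_r+x\psi_r-\lambda(x)=\alpha(x)+\alpha'_r+(Fz)_{x,r}\quad\text{for all }x,r,\qquad \alpha,\alpha',z\ge0.$$

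It has $O(N+C+\operatorname{rk}_+M)$ variables. At most that many of its homogeneous equations are linearly independent, and we discard the rest. Every solution satisfies (2).

Conversely, take a point of the cone. Let $\phi(u)=\max_{y\in X}[\lambda(y)-yu]$, and let $y(u)$ be a maximizer. Set $\alpha'_r=a_r-\phi(\psi_r)\ge0$. For each $x$, the function $\zeta_x(u)=\phi(u)+xu-\lambda(x)$ is convex and nonnegative. Its derivative is $x-y(u)$, except at finitely many points. Let $\alpha(x)\ge0$ be its minimum on $[\psi_C,\psi_1]$. Convexity gives

$$\zeta_x(\psi_r)-\alpha(x)=\int_{\psi_C}^{\psi_r}(x-y(u))^+du+\int_{\psi_r}^{\psi_1}(y(u)-x)^+du.$$

For $r'<C$, let $\mu(y,r')$ be the length of $\{u\in[\psi_{r'+1},\psi_{r'}]:y(u)=y\}$, and let $\mu(y,C)=0$. The right side above equals $(M\mu)_{x,r}$, so $z=W\mu$ completes a solution. □

To bound $\operatorname{rk}_+M$, we first build matrices that compare $r$ with $r'$ inside many blocks at once.

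**Lemma 4.** *Let $G\ge1$, $C\ge2$ and $\ell=\lceil\sqrt{\log C}\,\rceil$. There are nonnegative matrices $E^+$ and $E^-$, with rows $(k,r)$ and columns $(k',r')$ in $\{0,\dots,G-1\}\times\{1,\dots,C\}$, with the following properties.*

*(i) If $k=k'$, then $E^+=\mathbb 1_{[r\le r']}$ and $E^-=\mathbb 1_{[r>r']}$.*

*(ii) If $k\ne k'$, then $E^++E^-\le\ell+1$, and both entries vanish unless $(k-k')(r-r')<0$.*

*(iii) The matrix $E^0=E^++E^--\mathbb 1_{[k=k']}$ is nonnegative. Each of $E^+$, $E^-$ and $E^0$ has nonnegative rank at most $(\ell+1)16^\ell(G+C)$.*

*Proof.* Put $D=2^\ell$, so that $C\le D^\ell\le4^\ell C$. Let $r[1],\dots,r[\ell]$ be the base-$D$ digits of $r-1$, most significant first. Write

$$k=k[0]D^\ell+\sum_{h=1}^\ell k[h]D^{\ell-h},\qquad 0\le k[h]<D\ \text{ for }h\ge1.$$

For $h=0,\dots,\ell$, define

$$\varphi_h(k,r)=\big(k[0],\ k[1]+r[1],\dots,k[h]+r[h],\ k[h+1],\dots,k[\ell]\big).$$

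Let $e_h$ be the indicator that $\varphi_h(k,r)=\varphi_h(k',r')$. In particular $e_0=\mathbb 1_{[k=k']}$. Set

$$E^+=e_\ell+\sum_{h=1}^\ell e_{h-1}\mathbb 1_{[r[h]<r'[h]]},\qquad E^-=\sum_{h=1}^\ell e_{h-1}\mathbb 1_{[r[h]>r'[h]]}.$$

If $k=k'$, then $e_h$ indicates that the first $h$ digits of $r-1$ and $r'-1$ agree. This gives (i).

The upper bound in (ii) is immediate. Suppose that $k\ne k'$ and $e_h=1$ for some $h$. The first position at which $k$ and $k'$ differ must lie among $1,\dots,h$. Since the digit sums are equal, $r-1$ and $r'-1$ first differ at the same position, in the opposite direction. This gives (ii).

For (iii), telescoping yields

$$E^0=\sum_{h=1}^\ell\big(e_h-e_{h-1}\mathbb 1_{[r[h]=r'[h]]}\big).$$

Each summand is nonnegative, because $\varphi_h$ is a function of the pair $(\varphi_{h-1},r[h])$. Moreover, every summand of $E^+$, $E^-$ and $E^0$ depends on the row only through one such pair. The number of values of that pair is at most

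$$\lceil G/D^\ell\rceil(2D)^\ell D\le 4^\ell(G+D^\ell)\le16^\ell(G+C).$$

This bounds the number of distinct rows of each summand. □

Assume now that $2\le C\le N$, and put $G=\lceil\sqrt N\,\rceil$ and $\Gamma=\ell+1$. Adding real points to $X$ cannot decrease $\operatorname{rk}_+M$, so we may assume $|X|=G^2$. Divide $X$, from left to right, into blocks $k=0,\dots,G-1$ of $G$ consecutive points. Let $y_{k,\kappa}$ be the $\kappa$th point of block $k$, and let $I_k$ be the interval spanned by that block.

**Lemma 5.** *There are a coloring of the blocks with at most $6\Gamma^2+1$ colors and weights $\omega_{k,\kappa}>0$ such that, for all distinct blocks $k,k'$ of the same color,*

$$\Gamma\,\frac{\omega_{k',\kappa}}{\omega_{k,\kappa}}\,|x-y_{k,\kappa}|\le|x-y_{k',\kappa}|\qquad\text{for all }\kappa\text{ and all }x\in I_k.\tag{6}$$

*Proof.* Appendix. □

We now decompose $M$. Take a row $(x,r)$ with $x$ in block $k$, and a column $(y',r')$ with $y'=y_{k',\kappa}$. Put $y=y_{k,\kappa}$. Let $\chi=\omega_{k',\kappa}/\omega_{k,\kappa}$ if the two blocks have the same color, and $\chi=0$ otherwise. Writing $I_k=[p,q]$, define

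$$\Delta_k(x,y)=\frac{(\min\{x,y\}-p)(q-\max\{x,y\})}{q-p}\ \ge 0.$$

As a function of $x$, this vanishes at $p$ and $q$, and it is affine on either side of $y$. If $y$ is interior to $I_k$, its slope drops by one at $y$. Evaluating the matrices of Lemma 4 at $((k,r),(k',r'))$, set

$$M_1=\chi\big[(x-y)^+E^++(y-x)^+E^-\big],\qquad M_2=\chi\,\Delta_k(x,y)\,E^0,\qquad M_3=M-M_1-M_2.$$

Fix $\kappa$ and a color. On the corresponding rows and columns, each of the three terms of $M_1+M_2$ is obtained from $E^+$, $E^-$ or $E^0$ by deleting, repeating and scaling rows and columns. All other entries are zero. Hence

$$\operatorname{rk}_+(M_1+M_2)\le 3G\,(6\Gamma^2+1)\,\Gamma\,16^\ell(G+C).$$

Next we show that every entry of $M_3$ is an affine function of $x\in I_k$ and is nonnegative at $x=p$ and $x=q$.

Suppose first that $k'=k$. Then $\chi=1$ and $y=y'$. Lemma 4(i) gives $M_1=M$ and $E^0=0$, so $M_3=0$.

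Suppose next that $k'\ne k$. Then $M$ is affine on $I_k$. The only possible kink of $M_1$ is at $y$, where its slope rises by $\chi(E^++E^-)=\chi E^0$. The kink of $M_2$ cancels it, so $M_3$ is affine. At $p$ and $q$ we have $M_2=0$, so it remains to check that $M_1\le M$. If $M_1>0$, then Lemma 4(ii) gives $(k-k')(r-r')<0$, and therefore $M=|x-y'|$. By (6),

$$M_1\le\chi\,\Gamma\,|x-y|\le|x-y'|=M.$$

Thus row $(x,r)$ of $M_3$ is a convex combination of the nonnegative rows $(p,r)$ and $(q,r)$. It follows that $\operatorname{rk}_+M_3\le2GC$. Altogether,

$$\operatorname{rk}_+M\le(N+C\sqrt N)\,2^{O(\sqrt{\log C})}.$$

By Lemma 3, this proves the first bound in (5) when $C\le N$. If $C>N$, split the lines into $\lceil C/N\rceil$ groups of at most $N$. The total size is then $C\sqrt N\,2^{O(\sqrt{\log N})}$. □

### 4.3 Proof of Proposition 1(b)

A list is *sorted* if it is nonincreasing. We use the following form of the construction of Goemans [6].

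**Lemma 6.** *Given three lists of variables of total length $\Lambda\ge2$, there is a linear system of size $O(\Lambda\log\Lambda)$, with an output list of length $\Lambda$, that has the following properties. Each row has at most four nonzero coefficients, all equal to $\pm1$.*

*(i) If the inputs are sorted, there is a solution whose output is their sorted merge.*

*(ii) In every solution, the sum of the first $d+d'+d''$ outputs is at least the total of the first $d$, $d'$ and $d''$ entries of the three respective inputs.*

*Proof.* Appendix. □

The key step is to bound one weighted sum of hinge functions at many variable arguments simultaneously.

**Lemma 7.** *Let $w_1,\dots,w_N$ be nonnegative integers with sum less than $2^L$. The set of $(s,u,\eta)\in\mathbb R^N\times\mathbb R^C\times\mathbb R^C$ with $s$ and $u$ sorted and*

$$\eta_r\ge\sum_kw_k(s_k-u_r)^+\qquad(1\le r\le C)\tag{7}$$

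*has a formulation of size $O(L(N+C)\log(N+C))$. The total bit length of its nonzero coefficients satisfies the same bound.*

*Proof.* Require $s$ and $u$ to be sorted. For $h=0,\dots,L-1$, let $s^h$ be the sublist of those $s_k$ for which binary digit $h$ of $w_k$ is one. Thus $\sum_h2^h\mathbb 1_{[s_k\text{ is in }s^h]}=w_k$.

Starting from the empty list $z^0$, apply Lemma 6 to $z^h$, $s^h$ and $u$. If necessary, append one extra copy of $u_C$ to this copy of $u$, so that the total length is even. Call the output $\bar z^h$, and define

$$z^{h+1}_d=\tfrac12\big(\bar z^h_{2d-1}+\bar z^h_{2d}\big).$$

By induction, every $z^h$ has length at most $N+C+1$.

For a list $z$, put $F_r(z,d)=\sum_{e\le d}(z_e-u_r)$, and let $U_r=F_r(u,r-1)=F_r(u,r)$. Finally, impose

$$\eta_r\ge2^LF_r(z^L,d)-(2^L-1)U_r\tag{8}$$

for each $r$ and each integer $d$ between $0$ and the length of $z^L$ that satisfies

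$$0\le d-(1-2^{-L})(r-1)<2.\tag{9}$$

There are at most two such $d$ for each $r$.

Introduce the partial sums of $z^L$ and $u$ as variables. Then every row has $O(1)$ nonzero coefficients. Only the rows (8) have nonconstant coefficients, and these have $O(L+\log(N+C))$ bits. This gives the size bounds.

*Every solution satisfies (7).* Fix $r$, and let $c_h$ be the number of entries of $s^h$ that exceed $u_r$. Put $d_0=0$. Successively choose $e_h\in\{r-1,r\}$ so that $d_h+c_h+e_h$ is even, and denote this number by $2d_{h+1}$. Each $d_h$ is at most the length of $z^h$. Lemma 6(ii) gives

$$2F_r(z^{h+1},d_{h+1})=F_r(\bar z^h,2d_{h+1})\ge F_r(z^h,d_h)+F_r(s^h,c_h)+U_r.$$

Multiplying by $2^h$ and summing over $h$, we get

$$2^LF_r(z^L,d_L)\ge\sum_kw_k(s_k-u_r)^++(2^L-1)U_r.$$

Also $2^Ld_L=\sum_h2^h(c_h+e_h)$ and $0\le\sum_h2^hc_h<2^L$, so $d_L$ satisfies (9). Constraint (8) with $d=d_L$ now yields (7).

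*Every point of the set extends to a solution.* Use the true merges, so that all lists are sorted. Write $F_r^+(z)=\sum_e(z_e-u_r)^+$. The number $u_r$ occurs in the sorted list $\bar z^h$. Hence no two adjacent entries of that list lie strictly on opposite sides of $u_r$. The function $(\cdot-u_r)^+$ is therefore affine between the two entries of each averaged pair, and

$$2F_r^+(z^{h+1})=F_r^+(\bar z^h)=F_r^+(z^h)+F_r^+(s^h)+U_r.$$

The extra copy of $u_C$, if present, contributes nothing here. Multiplying by $2^h$ and summing gives

$$2^LF_r^+(z^L)-(2^L-1)U_r=\sum_kw_k(s_k-u_r)^+\le\eta_r.$$

Since $F_r(z^L,d)\le F_r^+(z^L)$ for every $d$, the constraints (8) hold. □

Now write $X=\{x_1<\dots<x_N\}$, with $N\ge2$, $x_k=p_k/q_k$ and $0\le p_k\le q_k\le2^b$. A common denominator could have far more than $b$ bits, so we rescale each fraction separately. Put

$$\Omega=2^{3b+2},\qquad(\hat p_k,\hat q_k)=\Big\lfloor\frac{\Omega}{p_k+q_k}\Big\rfloor\,(p_k,q_k).$$

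The numbers $\pi_k=p_k/(p_k+q_k)$ increase in steps of at least $2^{-2b-2}$. Thus the numbers $\Omega\pi_k$ increase in steps of at least $2^b$. Both $\Omega\pi_k-\hat p_k$ and $\Omega(1-\pi_k)-\hat q_k$ lie in $[0,2^b]$. Consequently

$$\hat p_k=x_k\hat q_k,\qquad0\le\hat p_1\le\dots\le\hat p_N\le\Omega,\qquad\Omega\ge\hat q_1\ge\dots\ge\hat q_N\ge1.$$

Introduce variables $\alpha$, $\alpha'$ and $s_1\ge\dots\ge s_{N-1}$, with the conventions $s_0=\infty$ and $s_N=-\infty$. Define

$$A(u)=\alpha-\hat p_1u+\sum_{l<N}(\hat p_{l+1}-\hat p_l)(s_l-u)^+,\qquad A_k=\alpha+\sum_{l<k}(\hat p_{l+1}-\hat p_l)s_l,$$

$$B(u)=\alpha'+\hat q_1u+\sum_{l<N}(\hat q_l-\hat q_{l+1})(s_l-u)^+,\qquad B_k=\alpha'+\sum_{l<k}(\hat q_l-\hat q_{l+1})s_l.$$

All the hinge weights are nonnegative integers. Bounding the first $k-1$ hinges below by $s_l-u$, and the others by zero, gives

$$A(u)\ge A_k-\hat p_ku,\qquad B(u)\ge B_k+\hat q_ku,\tag{10}$$

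with equality for $u\in[s_k,s_{k-1}]$. We claim that the following system projects onto $\mathcal K(X,C)$:

$$s,\ u,\ \psi\text{ sorted},\qquad\lambda(x_k)\le A_k+x_kB_k\ \ \forall k,\qquad a_r\ge A(u_r),\quad\psi_r\ge B(u_r)\ \ \forall r.\tag{11}$$

In any solution of (11), inequality (10) together with $x_k\ge0$ and $\hat p_k=x_k\hat q_k$ gives

$$a_r+x_k\psi_r\ge A_k+x_kB_k\ge\lambda(x_k).$$

So (2) holds.

Conversely, take a point of the cone, and put $\bar\lambda_k=\min_r(a_r+x_k\psi_r)\ge\lambda(x_k)$. These are the values of a concave function. Hence the slopes $\sigma_k=(\bar\lambda_{k+1}-\bar\lambda_k)/(x_{k+1}-x_k)$ are sorted. Set $\sigma_0=\infty$ and $\sigma_N=-\infty$. The function $\phi(\xi)=\max_k(\bar\lambda_k-x_k\xi)$ equals $\bar\lambda_k-x_k\xi$ on $[\sigma_k,\sigma_{k-1}]$, and it satisfies $\phi(\psi_r)\le a_r$.

Choose $s_1=0$ and $s_k=s_{k-1}-(\sigma_{k-1}-\sigma_k)/\hat q_k$ for $2\le k<N$. Choose $\alpha'$ so that $B(s_1)=\sigma_1$. Then $B$ is an increasing bijection of $\mathbb R$ with $B(s_k)=\sigma_k$. The continuous function $\phi\circ B$ has slope $-\hat p_k$ on $[s_k,s_{k-1}]$, so it equals $A$ for a suitable $\alpha$.

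Evaluating $A+x_kB$ at a point of $[s_k,s_{k-1}]$ shows that $A_k+x_kB_k=\bar\lambda_k\ge\lambda(x_k)$. Finally, the list $u_r=B^{-1}(\psi_r)$ is sorted, and $A(u_r)=\phi(\psi_r)\le a_r$. This proves the claim.

The last two families of constraints in (11) are two instances of Lemma 7, with $L=3b+3$. The quantities $A_k$ and $B_k$ can be defined recursively by $O(N)$ rows, each with $O(1)$ coefficients of $O(b)$ bits. The size and the total bit length are therefore $O(b(N+C)\log(N+C))$.

To finish, split both the points and the lines into groups of at most $\nu$, and apply this construction to each pair of groups. There are $O((N+C)/\nu)$ pairs, each of size $O(b\nu\log(2\nu))$. This is the second bound in (5). □

### 4.4 A lower bound

The constructions above treat each period separately. They therefore also give formulations of $\mathcal P$ when the choice probabilities depend on the period. In that setting there is little room to improve part (b).

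**Proposition 2.** *Let $n\ge3$ and $\tau\ge2$. Fix any capacities and any network in which two products share a resource. There are fares and period-dependent choice probabilities, satisfying the hypothesis of Proposition 1(b) with $b=2n$, for which every rational formulation of $\mathcal P$ takes $\Omega(\tau(2^n+\sum_ir_i^1))$ bits to write down.*

*Proof.* Appendix. □

The revenues $R(S)$ in these instances have $O(n)$ bits. Part (b) thus matches the lower bound up to a factor $m$ and a factor polylogarithmic in the size.

## 5 Removing the dependence on the horizon and the capacities

In this section the choice probabilities are the same in every period, as in §2.1. Fix $0<\epsilon\le1/4$, and let $T=\lceil\epsilon^{-2}\rceil$. Call resource $i$ *large* if $r_i^1>T$.

We index time by the number $s=\tau+1-t$ of remaining periods. Monotone families are then nondecreasing in $s$, and so are their differences $\nabla u(r)=u(r)-u(r-1)$. Let $J=\min\{T,\tau\}$, $s_p=\lfloor p\tau/J\rfloor$ and $H_p=s_p-s_{p-1}$.

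The program $PL_\epsilon$ chooses a monotone family $u_{i,p}(\cdot)$, for $p=0,\dots,J$. For large resources the functions must have the form $u_{i,p}(r)=\theta_{i,p}+\gamma_ir$. The program minimizes $\sum_iu_{i,J}(r_i^1)$ subject to

$$\sum_i\frac{u_{i,p}(r_i)-u_{i,p-1}(r_i)}{H_p}+\sum_{i\in\mathcal I_S}\varrho_i(S)\nabla u_{i,p-1}(r_i)\ge R(S)\tag{12}$$

for $1\le p\le J$ and all admissible $(\boldsymbol r,S)$. We do not require $u_{i,0}$ to vanish. Let $V^\epsilon$ be the optimal value.

**Proposition 3.** *For every time-invariant choice model,*

$$V^{PL}\le V^\epsilon\le(1+6\epsilon)V^{PL}.$$

*The program $PL_\epsilon$ has a formulation of size*

$$m\epsilon^{-2}\big(2^n+2^{n/2}\epsilon^{-2}\big)\,2^{O(\sqrt{\log(1/\epsilon)})}.$$

*Under the hypothesis of Proposition 1(b), it also has one of size $O\big(bm\epsilon^{-2}(2^n+\epsilon^{-2})\log(1/\epsilon)\big)$. For rational data, $V^\epsilon$ can be computed in time polynomial in $2^n$, $m$, $1/\epsilon$ and the binary length of the data, with $\tau$ and the capacities written in binary.*

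We first show that a constant marginal value is nearly sufficient for a large resource.

**Lemma 8.** *Let $v_1,\dots,v_{\tau+1}$ be a monotone family for one resource of capacity $C$, with $v_{\tau+1}=0$. Let $g_t$ be defined by (4). There are $\gamma,\beta_1,\dots,\beta_\tau\ge0$ such that $\beta_t+\gamma x\ge g_t(x)$ for all $x\in[0,1]$, and*

$$\gamma C+\sum_t\beta_t\le\frac{v_1(C)}{1-(C+3)^{-1/2}}.$$

*Proof.* Appendix. □

*Proof of Proposition 3.* The contribution of a large resource to (12) does not depend on its capacity level. Lemma 2 applies to the other resources, and it produces at most $mT$ cones, each with $N\le2^n$ and $C\le T$. The size bounds follow from (5). For rational data, even the direct description (2) of these cones gives a linear program of the stated polynomial length.

To prove the first inequality, interpolate a feasible $u$ linearly between the times $s_p$. For $s_{p-1}<s\le s_p$, the increment from $s-1$ to $s$ is the quotient in (12). The marginal value at $s-1$ is at least $\nabla u_{i,p-1}$. Hence (1) holds.

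Now reset the terminal functions to zero. In (1) for period $\tau$, resource $i$ enters through its terminal function only by subtracting a convex combination of nonnegative values. The reset therefore preserves feasibility. We obtain a feasible solution of $PL$ with the same objective value.

To prove the second inequality, take a monotone optimal solution $v$ of $PL$. For each large resource, use Lemma 8 to define

$$w_i(s,r)=\gamma_ir+\sum_{t>\tau-s}\beta_{i,t}.$$

For the other resources, put $w_i(s,r)=v_{i,\tau+1-s}(r)$. For a large resource we have $\beta_{i,t}+\gamma_ix\ge g_{i,t}(x)$ and $\beta_{i,t}\ge g_{i,t}(0)\ge a_{i,t}(0)$. So none of the minima in the proof of Lemma 2 decreases. Thus $w$ is monotone, satisfies (12) with unit time steps, and

$$\sum_iw_i(\tau,r_i^1)\le\frac{V^{PL}}{1-\epsilon}.\tag{13}$$

If $\tau\le T$, we are done. Otherwise $H_p\le2\tau/T\le2\epsilon^2\tau$. Extend $w$ to real $s\in[0,\tau]$ by linear interpolation. Since $\nabla w$ is nondecreasing in $s$,

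$$\sum_i\partial_sw_i(s,r_i)+\sum_{i\in\mathcal I_S}\varrho_i(S)\nabla w_i(s,r_i)\ge R(S)\tag{14}$$

for all admissible pairs and all but finitely many $s$. We stretch time and then average over a window:

$$\hat w_i(s,r)=(1+\epsilon)\,w_i\Big(\frac s{1+\epsilon},r\Big),\qquad\tilde w_i(s,r)=\frac1{\epsilon\tau}\int_s^{s+\epsilon\tau}\hat w_i(s',r)\,ds'\quad(0\le s\le\tau).$$

Stretching preserves the time derivatives and enlarges the marginal values, so $\hat w$ satisfies (14) on $[0,(1+\epsilon)\tau]$. The coefficients of (14) do not depend on time, so $\tilde w$ satisfies it too. Both families are monotone.

Put $\bar w_i(r)=(1+\epsilon)w_i(\tau,r)$. Then $0\le\nabla\hat w_i\le\nabla\bar w_i$, and hence $\partial_s\nabla\tilde w_i\le\nabla\bar w_i/(\epsilon\tau)$. For $s\in[s_{p-1},s_p]$ this gives

$$\nabla\tilde w_i(s,r)\le\nabla\tilde w_i(s_{p-1},r)+2\epsilon\nabla\bar w_i(r).\tag{15}$$

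Define $u_{i,p}=\tilde w_i(s_p,\cdot)+2\epsilon\bar w_i$. This family is monotone. For each large resource it is affine in $r$, with a slope that does not depend on $p$. Averaging (14) for $\tilde w$ over $[s_{p-1},s_p]$ and applying (15) gives (12).

Finally, $u_{i,J}\le(1+2\epsilon)\bar w_i$. By (13) and $\epsilon\le1/4$,

$$V^\epsilon\le\frac{(1+2\epsilon)(1+\epsilon)}{1-\epsilon}V^{PL}\le(1+6\epsilon)V^{PL}.\qquad\square$$

## 6 Conclusions

For every discrete-choice model, the piecewise-linear approximation has an exact linear program that is asymptotically smaller than the one in [8] when both the number of offer sets and the capacities are large. When the consumption probabilities have denominators of $b$ bits, offer sets and capacity levels contribute additively, up to the factor $b$ and a logarithm. For time-invariant probabilities, allowing relative error $\epsilon$ removes the horizon and the capacities from the size altogether.

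We do not know whether the term $2^{n/2}r_i^1$ in Proposition 1(a) can be replaced by $r_i^1$ for arbitrary real probabilities. It also remains to be tested whether these formulations are faster in practice than constraint generation or subgradient search.

## Appendix

### Proof of Lemma 5

The intervals $I_k$ are disjoint and have positive length. Put $K=3\Gamma^2$, and color the intervals in order of decreasing length. When $I_k$ is reached, at most $K$ previously colored intervals on each side lie at distance less than $K|I_k|$ from it. So $2K+1$ colors suffice to ensure that

$$\operatorname{dist}(I_k,I_{k'})\ge K\min\{|I_k|,|I_{k'}|\}\tag{16}$$

for distinct blocks of the same color.

Fix a color and an index $\kappa$. Let $k_1,\dots,k_p$ be distinct blocks of that color. Put $y_h=y_{k_h,\kappa}$, and choose any $z_h\in I_{k_h}$. With indices taken cyclically, we claim that

$$\Gamma^{2p-2}\prod_h|z_h-y_h|\le\prod_h|z_h-y_{h+1}|.\tag{17}$$

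This is trivial for $p=1$. For $p\ge2$, let $h$ index a shortest interval, of length $\delta$. By (16), both $d=|z_{h-1}-y_h|$ and $d'=|z_h-y_{h+1}|$ are at least $K\delta$. The triangle inequality gives

$$|z_h-y_h|\,|z_{h-1}-y_{h+1}|\le\delta(d+\delta+d')\le\frac{3dd'}{K}=\frac{dd'}{\Gamma^2}.$$

Combining this with (17) for the cycle with $k_h$ deleted proves the claim by induction.

On the complete directed graph of the blocks of this color, give the arc $(k,k')$ the weight

$$q(k,k')=\Gamma\max_{x\in I_k}\frac{|x-y_{k,\kappa}|}{|x-y_{k',\kappa}|}.$$

Since $2p-2\ge p$ for $p\ge2$, inequality (17) shows that the product of the weights around every cycle is at most one. Let $\omega_{k,\kappa}$ be the largest product of weights along a walk starting at $k$, where the empty walk has product one. This number is finite and positive. It satisfies $\omega_{k,\kappa}\ge q(k,k')\,\omega_{k',\kappa}$, which is (6). □

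### Proof of Lemma 6

Batcher's odd–even network merges two sorted lists of arbitrary lengths, with total length $\Lambda$, using $O(\Lambda\log\Lambda)$ comparators [3; 7, §5.3.4]. Two such networks merge three lists. Replace each comparator, with inputs $e,e'$ and outputs $o,o'$, by

$$o+o'=e+e',\qquad o\ge e,\qquad o\ge e'.$$

The choice $o=\max\{e,e'\}$, $o'=\min\{e,e'\}$ is feasible, which gives (i).

For (ii), mark the three initial segments. Move the marks through the network as the true comparators would move ones among zeros. The marks end on the first $d+d'+d''$ outputs. At a comparator with two marked inputs, the sum of the marked variables is unchanged. At a comparator with one marked input, the mark moves to $o$, so that sum does not decrease. □

### Proof of Proposition 2

The polyhedron $\mathcal P$ is nonempty and lies in the nonnegative orthant. Each variable $v_{i,t}(r)$ with $t\le\tau$ must therefore appear in some constraint. This requires $\Omega(\tau\sum_ir_i^1)$ bits. We obtain the other term by counting.

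Suppose that products 1 and 2 both use resource 1, and set $f_1=2$ and $f_2=1$. Let $S_1,\dots,S_N$, where $N=2^{n-2}$, be the sets containing both products, and let $x_k=k/N$. In each period $t<\tau$, declare each $S_k$ either active or inactive. An active set has

$$P_1(S_k)=x_k(1-x_k),\qquad P_2(S_k)=x_k^2.$$

All other sale probabilities, including those in period $\tau$, are zero. An active set thus has $\varrho_1(S_k)=x_k$ and $R(S_k)=2x_k-x_k^2\le1$. All denominators are at most $N^2\le2^{2n}$.

Given $t<\tau$ and $k$, define $v$ as follows. Set $v_{i,\cdot}=0$ for $i\ne1$. Set $\psi_{1,t'}(r)=2-2x_k$ for all $r$ and all $t'\le\tau$. Set $a_{1,t}(0)=x_k^2-N^{-2}$, and $a_{1,t'}(0)=1$ for the other periods $t'$.

This $v$ is monotone. It satisfies (1) in every period other than $t$, and for every set that sells nothing. For a set $S_l$ that is active in period $t$, the slack in (1) is

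$$(x_k-x_l)^2-N^{-2},$$

which is negative exactly when $l=k$. Hence $v\in\mathcal P$ if and only if $S_k$ is inactive in period $t$.

The $2^{(\tau-1)N}$ instances therefore have distinct polyhedra $\mathcal P$. At least one of them has no description shorter than $(\tau-1)N$ bits. □

### Proof of Lemma 8

We use the following result of Alaei [2, Theorem 4]. Let $x_1,\dots,x_\tau\in[0,1]$ satisfy $\sum_tx_t\le C$, and start with $C$ units. If period $t$ is *opened*, one unit is consumed with probability $x_t$, independently of the past. There is a randomized online rule that opens a period only when a unit remains, and that opens every period with probability at least $\rho=1-(C+3)^{-1/2}$.

Each $g_t$ is concave, piecewise linear and nonnegative on $[0,1]$. Linear programming duality gives

$$\min_{\gamma\ge0}\Big\{\gamma C+\sum_t\max_{x\in[0,1]}\big[g_t(x)-\gamma x\big]\Big\}=\max\Big\{\sum_tg_t(x_t):\ x\in[0,1]^\tau,\ \sum_tx_t\le C\Big\}.$$

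Let $\gamma$ be a minimizer on the left, and let $\beta_t\ge0$ be the corresponding inner maxima. Let $x$ be a maximizer on the right, and run Alaei's rule for this $x$. Write $Y_t$ for the stock at the start of period $t$, and $O_t$ for the event that period $t$ is opened. Since $a_t\ge0$, and $Y_t\ge1$ on $O_t$,

$$\mathbb E\big[v_t(Y_t)-v_{t+1}(Y_{t+1})\big]=\mathbb E\big[a_t(Y_t)+\mathbb 1_{O_t}\,x_t\,\psi_{t+1}(Y_t)\big]\ge\rho\,g_t(x_t).$$

Summing over $t$ gives

$$v_1(C)\ge\rho\sum_tg_t(x_t)=\rho\Big(\gamma C+\sum_t\beta_t\Big).\qquad\square$$
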